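\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Dphi}{\mathcal{D}_{\phi}^{\pi}}
\newcommand{\inner}[2]{\langle #1,#2\rangle_{\pi}}
\newcommand{\Fpi}[1]{\lVert #1\rVert_{F,\pi}}

\title{Bregman projections of finite Markov chains by averaging tangent lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a shorter proof of the projection theorem of Choi and Wang: if $P$ is a $\pi$-stationary transition matrix and $G$ is the Gibbs kernel of a partition, then $GPG$ is an information projection of $P$ for every admissible Bregman generator, and a Pythagorean identity holds in $[0,\infty]$. One line shows that replacing $P$ by $GPG$ lowers the divergence to every $G$-invariant kernel by the same finite constant, and one substitution identifies the constant. The three-point identity is not used, and vanishing transition probabilities need no separate cases. We also shorten the proofs of their other three theorems. The Frobenius comparison at every time, with its equality case, follows from one application of Jensen's inequality. The guarantees for the exact and greedy partition algorithms follow by subtracting a tangent line, without exchange arguments.
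\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $\pi$ be a strictly positive probability distribution on a finite set $\X$, and let $P$ be a transition matrix that preserves it. A partition of $\X$ defines a Gibbs kernel $G$, which redraws the state from $\pi$ within its current block. \citet{CW} compare $P$ with the averaged chain $GPG$. Their main theorem \cite[Theorem~3.1]{CW} is the identity
\[
\Dphi(P\|Q)=\Dphi(P\|GPG)+\Dphi(GPG\|Q)\qquad\text{whenever }GQG=Q,
\]
where $\Dphi$ is a Bregman divergence between transition densities. Their dual projection, maximum entropy and coarsening identities are all deduced from it.

The theorem allows the kernels to have zero entries and the generator $\phi$ to have slope $-\infty$ at zero. Both features occur for the relative entropy of a sparse chain, and together they obstruct the usual proof. That proof expands the divergence by the three-point identity and shows that a cross term has mean zero. At the boundary this mean need not be defined, so \cite{CW} distinguishes four kinds of block pairs.

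Identities of this type have a long history. \citet{BGW} obtain one for conditional expectations, \citet{BDGMM} for block averages of matrices, and \citet{CLW} for $GPG$ under relative entropy. The recent version of \citet[Proposition~1.4]{BKP} also rests on the three-point identity. It assumes that $\phi$ is finite and convex on all of $\R$, which excludes an infinite slope.

Our starting point comes from the theory of scoring rules, where a divergence is viewed as a convex function minus an affine payoff. See \citet{Savage}, and \citet{GR} for payoffs that may equal $-\infty$. The closest statement in this language is that of \citet[Proposition~1]{Harremoes}, for finite payoffs. The constant in our proof is the Jensen gap, which \citet{BMDG} identify with Bregman information. These ideas are classical, and the theorems below are those of \cite{CW}. Our contribution is to organize the proofs so that the following steps become unnecessary.

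\begin{itemize}
\item \textbf{The Pythagorean identity.} We average only the tangent line at the competitor $Q$, and set $Q=GPG$ at the end. This removes the three-point identity, the cross term, the projection chain, the four cases and the separate check of finiteness.

\item \textbf{The Frobenius comparison.} Each eigenvalue of $GPG$ on block-constant functions is an average of eigenvalues of $P$. This replaces the Eckart--Young theorem and the comparison of individual singular values, and it settles the equality case directly.

\item \textbf{The partition algorithms.} An affine function has the same sum over the block masses of every $k$-block partition. Subtracting a tangent line therefore replaces the two exchange procedures for concave costs and the recursive removal of heavy states for the greedy rule.
\end{itemize}

Section~\ref{sec:preliminaries} fixes the notation, and Section~\ref{sec:projection} proves the main theorem. Sections~\ref{sec:frobenius} and~\ref{sec:partition} treat the Frobenius comparison and the choice of partition. The last three sections are independent of one another, and no result of \cite{CW} is assumed.

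\section{Preliminaries}\label{sec:preliminaries}

Put $N:=|\X|\ge2$. Let $\mathcal S(\pi)$ consist of the transition matrices $P$ with $\pi P=\pi$, and let $\Pi(x,y):=\pi(y)$. The \emph{density} of $P$ is the function $\widehat P(x,y):=P(x,y)/\pi(y)$ on $\X\times\X$, and $\E$ denotes expectation under $\pi\otimes\pi$. The inner product of $\ell^2(\pi)$ is $\inner fg:=\sum_x\pi(x)f(x)g(x)$, and $\ell^2_0(\pi)$ is the orthogonal complement of the constants.

\subsection{Bregman divergences}

A generator $\phi:[0,\infty)\to\R$ is \emph{admissible} if it is convex, continuous, and of class $C^1$ on $(0,\infty)$. Let $\phi'(0)\in[-\infty,\infty)$ be its right derivative at zero, and agree that $(-\infty)\cdot0=0$. For $u,v\ge0$, set
\[
T_v(u):=\phi(v)+\phi'(v)(u-v),\qquad B_\phi(u,v):=\phi(u)-T_v(u).
\]
This reproduces the boundary conventions of \cite{CW}: we have $B_\phi(0,0)=0$, and $B_\phi(u,0)=\infty$ if $u>0$ and $\phi'(0)=-\infty$. The divergence between $P,Q\in\mathcal S(\pi)$ is
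\[
\Dphi(P\|Q):=\E B_\phi(\widehat P,\widehat Q)=\E\phi(\widehat P)-\E T_{\widehat Q}(\widehat P).
\]
It vanishes when $P=Q$. A convex function lies above its tangents, so $\Dphi(P\|Q)\ge0$, with strict inequality if $\phi$ is strictly convex and $P\ne Q$.

Tangent lines commute with averages. That is, for finitely many $u_i\ge0$ and positive weights $\theta_i$ of sum one,
\begin{equation}\label{eq:tangent}
\sum_i\theta_iT_v(u_i)=T_v\Bigl(\sum_i\theta_iu_i\Bigr).
\end{equation}
This is the distributive law. It is valid for the slope $-\infty$ too, since then $v=0$ and all the factors $u_i-v$ are nonnegative.

\subsection{Partitions and Gibbs kernels}

Fix a partition of $\X$ into nonempty blocks $\cO_1,\dots,\cO_k$. For $x\in\cO_i$, its Gibbs kernel is $G(x,y):=\mathbf 1_{\{y\in\cO_i\}}\pi(y)/\pi(\cO_i)$. Thus $G$ replaces a function by its $\pi$-mean on each block, and is the orthogonal projection of $\ell^2(\pi)$ onto the block-constant functions. Since $\pi G=\pi$ and $G^2=G$, the class
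\[
\mathcal G:=\{Q\in\mathcal S(\pi):GQG=Q\}
\]
contains $GPG$ whenever $P\in\mathcal S(\pi)$. Writing out the matrix product gives
\begin{equation}\label{eq:mean}
\widehat{GPG}(x,y)=\sum_{x'\in\cO_i,\ y'\in\cO_j}\frac{\pi(x')\pi(y')}{\pi(\cO_i)\pi(\cO_j)}\,\widehat P(x',y'),
\qquad (x,y)\in\cO_i\times\cO_j.
\end{equation}
In words, $\widehat{GPG}$ is the mean of $\widehat P$ on each block pair. In particular, every $Q\in\mathcal G$ has constant density on each block pair.

\section{Bregman information projections}\label{sec:projection}

The proof compares $\Dphi(P\|Q)$ and $\Dphi(GPG\|Q)$ as functions of $Q\in\mathcal G$. They differ by a constant, which can be read off at the point where the second one vanishes.

\begin{theorem}[Pythagorean identity; {\cite[Theorem~3.1]{CW}}]\label{thm:main}
Let $\phi$ be admissible and let $P\in\mathcal S(\pi)$. Then $\Dphi(P\|GPG)$ is finite, and every $Q\in\mathcal G$ satisfies
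\begin{equation}\label{eq:pythagoras}
\Dphi(P\|Q)=\Dphi(P\|GPG)+\Dphi(GPG\|Q)\qquad\text{in }[0,\infty].
\end{equation}
Hence $GPG$ minimizes $\Dphi(P\|\,\cdot\,)$ over $\mathcal G$, and it is the only minimizer when $\phi$ is strictly convex.
\end{theorem}

\begin{proof}
Put $R:=GPG$ and $c:=\E\phi(\widehat P)-\E\phi(\widehat R)\in\R$. Let $Q\in\mathcal G$. On each block pair, $\widehat Q$ is constant and $\widehat R$ is the mean of $\widehat P$, so \eqref{eq:tangent} gives $\E T_{\widehat Q}(\widehat P)=\E T_{\widehat Q}(\widehat R)$. Therefore
\[
\Dphi(P\|Q)=\E\phi(\widehat P)-\E T_{\widehat Q}(\widehat R)=c+\Dphi(R\|Q).
\]
The choice $Q=R$ gives $\Dphi(P\|R)=c$, which proves both finiteness and \eqref{eq:pythagoras}. The remaining claims hold because $\Dphi(R\|Q)\ge0$, strictly so if $\phi$ is strictly convex and $Q\ne R$.
\end{proof}

\begin{remark}[Why the cases disappear]
The three-point identity produces the cross term $(\widehat P-\widehat R)(\phi'(\widehat R)-\phi'(\widehat Q))$. Suppose that $\phi'(0)=-\infty$. The second factor is undefined where $\widehat R=\widehat Q=0$. Where $\widehat R>0=\widehat Q$, the product can take both values $\pm\infty$ on one block pair. The proof above never subtracts two slopes. Each of its expectations is a finite sum with terms in $[-\infty,\infty)$, and is subtracted only from a real number.
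\end{remark}

\section{Frobenius comparison at every time}\label{sec:frobenius}

Write $\Fpi{A}^2:=\sum_{x,y}\pi(x)A(x,y)^2/\pi(y)$ for the squared Hilbert--Schmidt norm on $\ell^2(\pi)$. For self-adjoint $A$, it is the sum of the squared eigenvalues. Recall that reversibility means self-adjointness, and that ergodic means irreducible and aperiodic.

The next proof combines the convexity argument of \citet{Peierls} with the weight count of \citet{Fan}. The weights $w_j$ also appear in \cite{CWspectral}, in the analysis of spectral rounding.

\begin{theorem}[{\cite[Theorem~4.1]{CW}}]\label{thm:frobenius}
Suppose that $P\in\mathcal S(\pi)$ is reversible and ergodic and that $2\le k\le N$. Let $1>\sigma_1\ge\dots\ge\sigma_{N-1}$ be the singular values of $P$ on $\ell^2_0(\pi)$. Then $GPG$ is also reversible and ergodic, and for all integers $t\ge1$,
\[
\Fpi{(GPG)^t-\Pi}^2\le\sum_{j=1}^{k-1}\sigma_j^{2t}\le\sum_{j=1}^{N-1}\sigma_j^{2t}=\Fpi{P^t-\Pi}^2.
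\]
\end{theorem}

\begin{proof}
Take an orthonormal basis $(e_j)$ of $\ell^2_0(\pi)$ with $Pe_j=\lambda_je_j$ and $|\lambda_j|=\sigma_j$. This gives the final equality. The kernel $GPG$ is self-adjoint, hence reversible. The range of $GPG-\Pi$ lies in the $(k-1)$-dimensional space of centered block-constant functions. Take an orthonormal basis $(f_i)$ of this space with $GPGf_i=\mu_if_i$. Since $Gf_i=f_i$,
\[
\mu_i=\inner{f_i}{Pf_i}=\sum_j\inner{f_i}{e_j}^2\lambda_j,
\qquad \sum_j\inner{f_i}{e_j}^2=1.
\]
Thus $|\mu_i|\le\sigma_1<1$, so $(GPG)^t$ tends to the positive matrix $\Pi$, and $GPG$ is ergodic. By Jensen's inequality,
\begin{equation}\label{eq:weights}
\Fpi{(GPG)^t-\Pi}^2=\sum_i\mu_i^{2t}\le\sum_jw_j\sigma_j^{2t},
\qquad w_j:=\sum_i\inner{f_i}{e_j}^2=\lVert Ge_j\rVert_\pi^2.
\end{equation}
The $w_j$ lie in $[0,1]$ and add up to $k-1$. The weighted sum is therefore at most the sum of the $k-1$ largest numbers $\sigma_j^{2t}$.
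\end{proof}

\begin{corollary}[Equality; {\cite[Corollary~4.3]{CW}}]
In the setting of Theorem~\ref{thm:frobenius}, either $P=GPG$, or $\Fpi{(GPG)^t-\Pi}<\Fpi{P^t-\Pi}$ for all $t\ge1$.
\end{corollary}

\begin{proof}
By \eqref{eq:weights}, equality at some $t$ forces $w_j=1$, that is $Ge_j=e_j$, whenever $\lambda_j\ne0$. These $e_j$ and the constants span the range of $P$, so $GP=P$. Taking adjoints gives $PG=P$, whence $GPG=P$.
\end{proof}

\section{Tuning the $k$-block partition}\label{sec:partition}

Now fix $2\le k\le N$ and let the partition vary, with block masses $a_i:=\pi(\cO_i)$. The density $\widehat G$ has mean one, equals $1/a_i$ on $\cO_i\times\cO_i$, and vanishes elsewhere. Hence
\[
\Dphi(G\|\Pi)=\E\phi(\widehat G)-\phi(1)=\sum_{i=1}^kh_\phi(a_i),
\qquad
h_\phi(a):=a^2[\phi(1/a)-\phi(0)]+a[\phi(0)-\phi(1)].
\]

\subsection{Concave block costs: the exact optimum}

For Shannon entropy, the following optimum is also found in \cite{CLW} and, by majorization, in \citet{CGV}. After a tangent line is subtracted, the comparison can be made term by term.

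\begin{theorem}[\cite{CW}]
Suppose that $h_\phi$ is concave on $(0,1]$, and list the states so that $\pi(x_1)\le\dots\le\pi(x_N)$. Among all $k$-block partitions, $\Dphi(G\|\Pi)$ is smallest for $\{x_1\},\dots,\{x_{k-1}\},\{x_k,\dots,x_N\}$.
\end{theorem}

\begin{proof}
Let $b_1,\dots,b_k$ be the masses of these blocks, and let $a_1\le\dots\le a_k$ be those of a competitor. Its $i$ lightest blocks contain at least $i$ states of mass at most $a_i$, so $b_i\le a_i$ for $i<k$. The concave function $\psi(a):=h_\phi(a)-h_\phi'(a_k)a$ is maximal at $a_k$ and nondecreasing on $(0,a_k]$. Hence $\psi(b_i)\le\psi(a_i)$ for all $i\le k$. Sum over $i$ and use $\sum_ia_i=\sum_ib_i$.
\end{proof}

\subsection{Powers above two: the greedy guarantee}

For $\phi(u)=u^p$ with $p>2$, the objective is $\sum_if(a_i)-1$, where $f(a):=a^{2-p}$ is convex. Call $\sum_if(a_i)$ the \emph{cost} of the partition. The greedy rule starts $k$ blocks with the $k$ heaviest states. It then adds each remaining state, in order of decreasing mass, to a currently lightest block.

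The factor-two bound and the chord estimate in the next proof are taken from \cite{CW}. What changes is the lower bound on the optimum. It is a water-filling bound of the kind used in scheduling (see, for example, \cite{ASV}), and we obtain it from one tangent line.

\begin{theorem}[\cite{CW}]
The greedy cost is at most $\alpha_p$ times the minimum cost, where
\[
\alpha_p:=\frac{(p-2)^{p-2}(2-2^{2-p})^{p-1}}{(p-1)^{p-1}(1-2^{2-p})^{p-2}}.
\]
If $D_{\mathrm{gr}}$ and $D_*$ are the greedy and minimum values of $\mathcal D^\pi_{u^p}(G\|\Pi)$, then
\[
D_{\mathrm{gr}}\le\alpha_pD_*+\alpha_p-1\le\Bigl(\alpha_p+\frac{\alpha_p-1}{k^{p-1}-1}\Bigr)D_*.
\]
\end{theorem}

\begin{proof}
Let $m$ be the least final greedy block mass. A block with several states was lightest just before its last state arrived, so its mass was then at most $m$. That state weighs no more than an earlier one in the block, so the final mass is at most $2m$. Thus the blocks heavier than $2m$ are singletons. Let $S$ be the set of their states.

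The other $\ell=k-|S|\ge1$ blocks have masses in $[m,2m]$, with mean $\mu=zm$, say. Bounding $f$ by its chord on $[m,2m]$ shows that they cost at most
\[
\ell f(\mu)\cdot z^{p-2}\bigl[(2-2^{2-p})-(1-2^{2-p})z\bigr].
\]
The factor after the dot equals $1$ at $z=1$. Its maximum over $z>0$ is $\alpha_p$, attained at $z=\frac{(p-2)(2-2^{2-p})}{(p-1)(1-2^{2-p})}$. So $\alpha_p\ge1$, and the greedy cost is at most $\alpha_pL$, where $L:=\ell f(\mu)+\sum_{x\in S}f(\pi(x))$.

Now take any $k$-block partition, with masses $a_i$. The function $\beta(a):=f(a)-f(\mu)-f'(\mu)(a-\mu)$ is convex and nonnegative, and $\beta(\mu)=0$. For $x\in S\cap\cO_i$ we have $\mu<\pi(x)\le a_i$, and so
\[
\beta(\pi(x))\le\frac{\pi(x)-\mu}{a_i-\mu}\,\beta(a_i)\le\frac{\pi(x)}{a_i}\,\beta(a_i).
\]
Summing gives $\ell\beta(\mu)+\sum_{x\in S}\beta(\pi(x))\le\sum_i\beta(a_i)$. Each side evaluates $\beta$ at $k$ numbers of sum one. The affine terms therefore cancel, leaving $L\le\sum_if(a_i)$.

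This proves $D_{\mathrm{gr}}+1\le\alpha_p(D_*+1)$. The last inequality of the theorem follows because Jensen's inequality gives $D_*\ge kf(1/k)-1=k^{p-1}-1$.
\end{proof}

\end{document}
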